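# Uniform convergence for Sensitive Subspace Robustness from one chord inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform convergence theorem of Yurochkin, Bower and Sun for individually fair training with a learned fair metric. As a function of the auditor's budget, the robust risk is concave, and its chords through the point of interest have bounded slope. This one inequality controls the error in the metric and reduces the sampling error to a difference of averages, which we bound by a recursion over finite nets. The proof quotes only the bounded-differences inequality and the maximal inequality for finitely many averages, and it halves the two leading constants of the theorem.

## 1 Introduction

A machine learning (ML) model that screens job or loan applications can pass a fairness audit and still treat applicants unfairly. The auditor sees only a finite sample. In addition, the metric that says which applicants are comparable, on which individual fairness rests (Dwork et al., 2012), is usually an estimate.

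Yurochkin et al. (2020) address both difficulties. Their auditor looks for the largest risk that can be reached by moving the data a small distance in a fair metric. Their training method, Sensitive Subspace Robustness (SenSR), minimizes this robust risk. Their main theorem says that the robust risk computed from the sample and the learned metric is uniformly close to the one computed from the population and the exact metric. The fairness guarantees for SenSR are derived from it.

This paper gives a simpler proof of that theorem. Section 2 introduces the concave curve on which the proof rests and discusses earlier work. Section 3 states the theorem, compares the proofs, and records the consequences for fairness. Appendix A contains complete proofs.

## 2 Auditing through the budget curve

### 2.1 Fair metrics and robust risks

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where the label set $\mathcal Y$ is discrete. The input space carries a learned fair metric $d_x$ and an exact fair metric $d_*$. We allow any jointly measurable pseudometrics under which $\mathcal X$ is separable. This includes the Mahalanobis distances on subsets of $\mathbb R^d$ used in SenSR. The learned transport cost is

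$$c((x,y),(x',y'))\triangleq\begin{cases}d_x(x,x')^2&\text{if }y=y',\\ \infty&\text{otherwise,}\end{cases}$$

and $W(P,Q)$ is the infimum of the expected cost over couplings of $P$ and $Q$. We define $c_*$ and $W_*$ from $d_*$ in the same way.

Write $Pf$ for $\mathbb E_P[f(Z)]$. The robust risks of a loss $f$ at a distribution $Q$ with budget $s\ge0$ are

$$R(Q,f,s)\triangleq\sup_{P:W(P,Q)\le s}Pf,\qquad R_*(Q,f,s)\triangleq\sup_{P:W_*(P,Q)\le s}Pf.$$

Let $P_n$ be the empirical distribution of $n$ independent draws from $P_*$. For a fixed $\epsilon>0$, SenSR minimizes $R(P_n,f,\epsilon)$ over a class $\mathcal L=\{\ell(\cdot,\theta):\theta\in\Theta\}$ of measurable losses.

### 2.2 Varying the budget

Although the theorem concerns one budget, we study the whole *budget curve* $v(s)\triangleq R(Q,f,s)$. It is non-decreasing and concave. For an $L$-Lipschitz loss it rises by at most $L\sqrt\epsilon$ between $0$ and $\epsilon$. Hence every chord with an endpoint at $\epsilon$ has slope between $0$ and $L/\sqrt\epsilon$.

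This handles both sources of error. An error in the cost does no more than shift the budget, so its effect is the rise along a chord. A supporting line at $\epsilon$ is a limit of chords, so its slope obeys the same bound. Its intercept turns out to be an ordinary expectation under $Q$, which a sample can estimate.

**Related work.** The closest proofs are those of Yurochkin et al. (2020) and of Lee & Raginsky (2018), on which it builds. They start from the strong duality theorems of Blanchet & Murthy (2019) and Gao & Kleywegt (2023), respectively, and then analyze the dual problem. The bound $L/\sqrt\epsilon$ on the dual multiplier is due to Lee & Raginsky, as is the idea of discretizing the loss and the multiplier together.

Zhang et al. (2025) derive strong duality from the concavity of the budget curve, using the Legendre transform and an interchangeability principle. Our computation of the intercept is their idea, in a special case where it takes one paragraph. The interpretation of multipliers as slopes of a value function is classical; see Gotoh et al. (2025) for a use of it in this setting. Our recursion over nets is the chaining method of Dudley (1967).

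Two other works are related. Le & Malick (2024) express sampling error as a change of budget, as we do for the error in the metric. Birrell & Shen (2026) treat a single known cost and obtain bounds that do not depend on the budget, using strong duality, a covering of all multipliers, and Dudley's theorem.

Our contribution is to treat the error in the metric as a shift along the budget curve, and to obtain the whole deterministic part of the theorem from one inequality for that curve.

## 3 The audit generalizes

The quantity to be bounded is

$$\delta_n\triangleq\sup_{f\in\mathcal L}\big|R_*(P_*,f,\epsilon)-R(P_n,f,\epsilon)\big|.$$

We keep the assumptions of Yurochkin et al. (2020):

- **(A1)** $\mathcal X$ has diameter at most $D<\infty$ under both $d_x$ and $d_*$.
- **(A2)** Every $f\in\mathcal L$ takes values in $[0,M]$ and satisfies $|f(x,y)-f(x',y)|\le L\,d_x(x,x')$ for all $x,x',y$.
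- **(A3)** On pairs of points with the same label, $|c-c_*|\le\delta_cD^2$.

Let $N_\infty(\mathcal L,r)$ be the least number of uniform-norm balls of radius $r$ that cover $\mathcal L$, and let $\mathfrak C(\mathcal L)\triangleq\int_0^\infty\sqrt{\log N_\infty(\mathcal L,r)}\,dr$.

**Proposition 1 (uniform convergence).** *Assume A1–A3 and let $t\in(0,1)$. On an event of probability at least $1-t$,*

$$\delta_n\le\bar\delta_n\triangleq\frac{24\,\mathfrak C(\mathcal L)}{\sqrt n}+\frac{24LD^2}{\sqrt{n\epsilon}}+\frac{L\delta_cD^2}{\sqrt\epsilon}+M\Big(\frac{\log\frac2t}{2n}\Big)^{1/2}.$$

*The same holds if A2 is assumed for $d_*$ instead of $d_x$. In that case the event does not depend on $d_x$, so $d_x$ may be learned from the same sample.*

The original theorem is the first assertion with $48$ in place of each $24$.

**Comparison with earlier proofs.** The shortest earlier route we know is the original proof with its duality theorem supplied by Zhang et al. (2025). The table shows what becomes of its steps.

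| Earlier route | This proof |
|---|---|
| A lemma bounding minimizers of the dual objective | No separate lemma: the slope is a limit of chord slopes |
| A general duality theorem, applied to both costs | One supporting line, for one cost |
| Comparison of the two dual problems and their $c$-transforms | Inclusion of Wasserstein balls |
| Symmetrization, a sub-Gaussian estimate for a Rademacher process, and Dudley's theorem | One recursion for the empirical process itself |
| A product net and the bounded-differences inequality | Retained |

Working with one cost also closes a gap. The original proof applies the multiplier bound to both costs, although A2 mentions only $d_x$, and for $c_*$ that bound can fail. Take $\mathcal X=\{0,1\}$, one label, $f(x)=x$, $d_x(0,1)=1$ and $d_*(0,1)^2=2\epsilon$, and let $Q$ be the point mass at $0$. Then $L=1$, but $R_*(Q,f,s)=\min\{1,s/(2\epsilon)\}$ has slope $1/(2\epsilon)$ at $\epsilon$. This exceeds $L/\sqrt\epsilon$ when $\epsilon<1/4$. Our proof needs the Lipschitz condition for only one of the two metrics.

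The two fairness guarantees of Yurochkin et al. (2020) follow. Both concern the amount by which the auditor can raise the risk:

$$\mathrm{gap}_*(f)\triangleq R_*(P_*,f,\epsilon)-P_*f,\qquad \mathrm{gap}_n(f)\triangleq R(P_n,f,\epsilon)-P_nf.$$

The first says that SenSR finds a model with a small gap whenever some model has a small robust risk.

**Proposition 2.** *Assume A1–A3. If $R_*(P_*,\bar f,\epsilon)\le\delta^*$ for some $\bar f\in\mathcal L$, then every minimizer $\hat f$ of $R(P_n,\cdot,\epsilon)$ over $\mathcal L$ satisfies $\mathrm{gap}_*(\hat f)\le\delta^*+2\delta_n$.*

The second says that the observed gap certifies the population gap. We state it in two-sided form, with the explicit bound $\bar\delta_n$.

**Proposition 3.** *Assume A1–A3. With probability at least $1-t$, every $f\in\mathcal L$ satisfies $|\mathrm{gap}_n(f)-\mathrm{gap}_*(f)|\le2\bar\delta_n$.*

## 4 Summary

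Uniform convergence of the robust risk comes down to the fact that the chords of the budget curve through $\epsilon$ have slopes in $[0,L/\sqrt\epsilon]$. Moving along a chord accounts for the learned metric. Passing to a supporting line turns the sampling error into a difference of averages, and two elementary inequalities then finish the proof.

## A Proofs

Put $\Lambda\triangleq L/\sqrt\epsilon$, $\eta\triangleq\delta_cD^2$, and $G(g)\triangleq P_ng-P_*g$. We quote two textbook inequalities (Boucheron et al., 2013, Lemma 2.2 with Section 2.5, and Theorem 6.2).

- *Maximal inequality.* If $g_1,\dots,g_m$ are measurable and $\|g_j\|_\infty\le b$ for all $j$, then $\mathbb E\max_jG(g_j)\le b\sqrt{2\log(m)/n}$.
- *Bounded differences.* If changing any one sample point changes a statistic $\Phi$ by at most $M/n$, then $\Phi\le\mathbb E\Phi+M\sqrt{\log(1/p)/(2n)}$ with probability at least $1-p$.

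### A.1 Proof of Proposition 1

Fix a distribution $Q$ and a loss $f\in\mathcal L$, and let $v(s)=R(Q,f,s)\in[0,M]$.

**Lemma 1 (chord inequality).** *The function $v$ is concave, $v(0)=Qf$, and*

$$0\le\frac{v(s)-v(\epsilon)}{s-\epsilon}\le\Lambda\qquad\text{for all }s\ge0,\ s\ne\epsilon.\tag{1}$$

*Proof.* Mixing couplings shows that $W(\cdot,Q)$ is convex. Since $Pf$ is linear in $P$, the function $v$ is concave. It is also non-decreasing, so the quotient in (1) is non-negative and is largest at $s=0$. A coupling of finite cost preserves labels, so A2 and Jensen's inequality give $Qf\le v(s)\le Qf+L\sqrt s$. Hence $v(0)=Qf$, and the quotient at $s=0$ is at most $L\sqrt\epsilon/\epsilon=\Lambda$. ∎

**Changing the metric.** By A3, $W\le W_*+\eta$ and $W_*\le W+\eta$. The resulting inclusions of balls give

$$v(\max\{\epsilon-\eta,0\})\le R_*(Q,f,\epsilon)\le v(\epsilon+\eta).$$

When $\eta>\epsilon$, the left inequality holds because $v(0)=Qf$ and $W_*(Q,Q)=0$. By (1),

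$$|R_*(Q,f,\epsilon)-R(Q,f,\epsilon)|\le\Lambda\eta.\tag{2}$$

**Changing the distribution.** For $\lambda\ge0$ let

$$f_\lambda(x,y)\triangleq\sup_{x'\in\mathcal X}\{f(x',y)-\lambda d_x(x,x')^2\}.$$

The expression in braces is $d_x$-continuous in $x'$. We may therefore restrict $x'$ to a fixed dense sequence, which shows that $f_\lambda$ is measurable. We claim that the lowest line of slope $\lambda$ above the budget curve has intercept $Qf_\lambda$:

$$\sup_{s\ge0}\{v(s)-\lambda s\}=Qf_\lambda.\tag{3}$$

For "$\le$", integrate $f(x',y)\le f_\lambda(x,y)+\lambda d_x(x,x')^2$ against couplings of finite cost. This gives $Pf\le Qf_\lambda+\lambda s$ whenever $W(P,Q)\le s$. For "$\ge$", fix $\gamma>0$ and move each $(x,y)$ to $(x',y)$, where $x'$ is the first term of the dense sequence that comes within $\gamma$ of the supremum. This map is measurable. If $s$ is its expected cost under $Q$, then $v(s)-\lambda s\ge Qf_\lambda-\gamma$. Letting $\gamma\to0$ proves (3).

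By (3), $v(\epsilon)\le\lambda\epsilon+Qf_\lambda$, with equality when $\lambda$ is the slope of a supporting line at $\epsilon$. The right derivative of $v$ at $\epsilon$ is such a slope, and it lies in $[0,\Lambda]$ by (1). Thus

$$R(Q,f,\epsilon)=\min_{0\le\lambda\le\Lambda}\{\lambda\epsilon+Qf_\lambda\}.\tag{4}$$

Applying (2) at $P_*$ and (4) at both $P_*$ and $P_n$, we obtain

$$\delta_n\le\Lambda\eta+\sup_{f\in\mathcal L,\ 0\le\lambda\le\Lambda}|G(f_\lambda)|.\tag{5}$$

**Bounding the averages.** The next lemma controls the last term.

**Lemma 2.** *Let $\phi_{f,\lambda}:\mathcal Z\to[0,M]$, for $f\in\mathcal L$ and $\lambda\in[0,\Lambda]$, be measurable functions with*

$$\|\phi_{f,\lambda}-\phi_{f',\lambda'}\|_\infty\le\|f-f'\|_\infty+D^2|\lambda-\lambda'|.\tag{6}$$

*Put $B\triangleq\Lambda D^2$. With probability at least $1-t$,*

$$\sup_{f,\lambda}|G(\phi_{f,\lambda})|\le\frac{24(\mathfrak C(\mathcal L)+B)}{\sqrt n}+M\Big(\frac{\log\frac2t}{2n}\Big)^{1/2}.$$

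*Proof.* We may assume $\mathfrak C(\mathcal L)<\infty$. For $r>0$, choose one loss from each ball of a minimal $(r/2)$-cover of $\mathcal L$. Pair these losses with the $1+\lfloor B/r\rfloor$ multiples of $r/D^2$ in $[0,\Lambda]$, or with $\lambda=0$ alone if $D=0$. Let $S_r$ be the resulting set of functions $\phi_{f,\lambda}$. By (6), every member of the family is within $2r$ of $S_r$. Since $\log(1+u)\le u$,

$$\sqrt{\log|S_r|}\le h(r)\triangleq\sqrt{\log N_\infty(\mathcal L,r/2)}+\sqrt{\lfloor B/r\rfloor}.$$

The function $h$ is non-increasing, and

$$\int_0^\infty h\le2\mathfrak C(\mathcal L)+\int_0^B\sqrt{B/r}\,dr=2(\mathfrak C(\mathcal L)+B).$$

Let $a(r)\triangleq\mathbb E\max_{g\in S_r}G(g)$. For each $g\in S_r$ choose $g'\in S_{2r}$ with $\|g-g'\|_\infty\le4r$. The maximal inequality for the $|S_r|$ differences $g-g'$ gives

$$a(r)-a(2r)\le4r\,h(r)\sqrt{2/n}\le8\sqrt{2/n}\int_{r/2}^rh.$$

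For large $r$ the set $S_r$ is a singleton, so $a(r)=0$. Summing over $r,2r,4r,\dots$ therefore shows that, for every $r>0$,

$$a(r)\le\frac{16\sqrt2\,(\mathfrak C(\mathcal L)+B)}{\sqrt n}\le\frac{24(\mathfrak C(\mathcal L)+B)}{\sqrt n}.$$

The statistic $\Phi\triangleq\sup_{f,\lambda}G(\phi_{f,\lambda})$ is within $4r$ of $\max_{g\in S_r}G(g)$. Letting $r\to0$ shows that $\Phi$ is measurable and that $\mathbb E\Phi$ obeys the same bound. Changing one sample point changes $\Phi$ by at most $M/n$. Apply bounded differences with $p=t/2$, repeat the argument for $-G$, and take a union bound. ∎

The functions $\phi_{f,\lambda}=f_\lambda$ satisfy $0\le f\le f_\lambda\le M$. They also satisfy (6), because two suprema differ by at most the largest difference of their terms and $d_x^2\le D^2$. Lemma 2 and (5) now give $\delta_n\le\bar\delta_n$.

If A2 holds for $d_*$ instead, exchange the roles of the two metrics and apply (2) at $P_n$ rather than at $P_*$. This gives (5) with $f_\lambda$ defined from $d_*$, so the event supplied by Lemma 2 does not involve $d_x$. ∎

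### A.2 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Since $\hat f\ge0$ and $\hat f$ minimizes the empirical robust risk,

$$\mathrm{gap}_*(\hat f)\le R_*(P_*,\hat f,\epsilon)\le R(P_n,\hat f,\epsilon)+\delta_n\le R(P_n,\bar f,\epsilon)+\delta_n\le\delta^*+2\delta_n.$$

This is the same deduction as in Yurochkin et al. (2020). ∎

*Proof of Proposition 3.* Subtract $Qf$ from both sides of (4) and argue as for (5). For every $f\in\mathcal L$,

$$|\mathrm{gap}_n(f)-\mathrm{gap}_*(f)|\le\Lambda\eta+\sup_{0\le\lambda\le\Lambda}|G(f_\lambda-f)|.$$

The functions $\phi_{f,\lambda}=(f_\lambda-f)/2$ take values in $[0,M]$ and satisfy (6). By Lemma 2, with probability at least $1-t$ the right side is at most $\Lambda\eta+2(\bar\delta_n-\Lambda\eta)\le2\bar\delta_n$ for all $f\in\mathcal L$. ∎
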